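# When Does a Dividend Ceiling Protect an Insurer? Ruin under Optimal Restricted and Unrestricted Payment Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ceiling on the dividend rate is usually justified by solvency, but an insurer that maximizes dividends responds by starting to pay at a lower surplus. We compare the ruin times under the optimal restricted and unrestricted policies in piecewise-deterministic compound Poisson models with a bounded continuous claim density. The restricted insurer is assumed to start paying at a positive level, and the initial surplus does not exceed that level.

Take a constant premium, a claim density satisfying a Cramér-type condition, a ceiling below the net profit rate, and a sufficiently small force of interest $\delta$. Then the restricted insurer is at least as likely to be ruined at every horizon up to $(1-\epsilon)/\delta$, and less likely at every horizon beyond $(1+\epsilon)/\delta$. To first order, this break-even horizon depends on neither the ceiling nor the claim law. With power-tailed claims instead, the ceiling helps from a horizon of order $o(1/\delta)$.

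At a fixed $\delta$, take exponential claims of rate $\alpha$ and a smooth premium $g$ with $\sup g'<\delta$ and $\sup(g''+\alpha g')<\alpha\delta$. Then tightening the ceiling produces a mean-preserving spread of the discount factor at ruin, computed at the rate $\delta-g'$. For affine premiums of slope below $\delta$ and smooth strictly log-convex densities, imposing a ceiling lowers this mean.

## 1 Introduction

The dividend problem of de Finetti (1957) is studied under two payment schemes. The unrestricted scheme allows arbitrary payments and leads to barrier or band policies. The restricted scheme of Jeanblanc-Picqué and Shiryaev (1995), Asmussen and Taksar (1997) and Gerber and Shiu (2006) bounds the payment rate. A standard argument for the bound is safety: a barrier makes ruin certain, whereas a ceiling below the net profit rate leaves a chance of surviving forever. See Kyprianou et al. (2012) and Junca et al. (2019).

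Feng et al. (2015) solved both schemes side by side in the piecewise-deterministic compound Poisson (PDCP) model, for exponential claims and a class of surplus-dependent premiums. Their optimal threshold lies below their optimal barrier. Kyprianou et al. (2012) found the same order for Lévy models with a completely monotone jump density. A ceiling therefore has two opposite effects: the insurer pays more slowly, but it begins to pay with less capital. We ask which effect prevails, and over what horizon.

Ruin functionals of a given threshold policy are known from Gerber and Shiu (2006) and Lin and Pavlova (2006). Dickson and Drekic (2006) and Junca et al. (2019) maximize dividends under an explicit ruin constraint. Marciniak and Palmowski (2016) treat the unrestricted PDCP problem with general claims. These works do not determine how the law of the ruin time changes when a ceiling is imposed and the insurer then reoptimizes.

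Under the standing assumptions of Section 1.1, we obtain the following results. In all of them the initial surplus is at most the level $d_u>0$ at which restricted payments begin.

1. **The break-even horizon is asymptotically $1/\delta$** (Theorem 3.1). This holds for a constant premium, light-tailed claims and any fixed ceiling below the net profit rate, as $\delta\downarrow0$. At the horizon $s/\delta$, the ceiling multiplies the ruin probability caused by dividends by $1/s+o(1)$. For power tails it helps much sooner (Theorem 3.3).

2. **For exponential claims, a ceiling only redistributes ruin over time** (Theorem 2.3). Under the premium condition of Feng et al. (2015), the discount factor at ruin, computed at the rate $\delta-g'$, has a mean that does not depend on the ceiling. It increases in convex order as the ceiling tightens.

3. **For other claims the mean can move either way.** With an affine premium and a smooth strictly log-convex density, the ceiling lowers it (Theorem 2.5). With a constant premium and Erlang(2) claims, the ceiling raises it (Section 4.3).

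Except for Theorem 2.3, the proofs do not require the optimal restricted policy to have a single threshold.

Section 2 derives an invariant of the two schemes and compares them at a fixed force of interest. Section 3 treats finite horizons. Examples follow in Section 4 and remarks in Section 5. Three technical lemmas are proved in the Appendix.

We write $*$ for convolution on $[0,\infty)$ and CM for completely monotone. The letter $C$ denotes positive constants that may change from line to line, and $e^{-\infty}=0$.

### 1.1 Problem Formulation

The surplus under cumulative dividends $D$ is
$$X_t=x+\int_0^t g(X_s)\,ds-\sum_{i=1}^{N_t}Y_i-D_t .$$
Here $N$ is a Poisson process of rate $\lambda$. The claims $Y_i$ are i.i.d., independent of $N$, with tail $\bar Q$. The ruin time is $\tau=\inf\{t:X_t<0\}$. The process $D$ is adapted and nondecreasing, cannot make the surplus negative, and pays nothing from $\tau$ on. The insurer maximizes $\mathrm E_x\int_0^\tau e^{-\delta t}dD_t$, where $\delta>0$.

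**Standing assumptions.** The claims have a bounded continuous density $f$ on $[0,\infty)$. The premium $g$ is $C^1$ with bounded derivative, $\inf g>0$ and $\sup g'<\delta$.

Put
$$\kappa=\delta-g',\qquad A_t=\int_0^t\kappa(X_s)\,ds,\qquad \mathcal Aw=gw'-\lambda w+\lambda f*w .$$
For the feedback policies below, a continuous $k\ge0$ and $B_t=\int_0^tk(X_s)ds$, Dynkin's formula reads
$$\mathrm E_x[e^{-B_t}w(X_t);t<\tau]=w(x)+\mathrm E_x\int_0^{t\wedge\tau}e^{-B_s}\{(\mathcal A-k)w(X_s)\,ds-w'(X_s)\,dD_s\}.\tag{1.1}$$
It holds for $w\in C^1$. It also holds for locally Lipschitz $w$ if the velocity between claims is bounded away from zero, because $X$ then spends no time in Lebesgue null sets.

**The unrestricted scheme.** Let $\psi\in C^2$ solve $\mathcal A\psi=\delta\psi$ with $\psi(0)=1$. Equivalently,
$$g\psi'=\delta\psi+\lambda\bar Q+\lambda\bar Q*\psi' .$$
Hence $\psi'>0$ and $g\psi'\ge\delta\psi$. Since $g(y)\le g(0)+\rho y$ for some $\rho\in(0,\delta)$, the function $\psi$ grows at least like $y^{\delta/\rho}$, and so $\psi'(y)\to\infty$.

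Let $b$ be the smallest minimizer of $\psi'$. Itô's formula for $e^{-\delta t}\psi(X_t)$ bounds the value of every policy by $\psi(x)/\psi'(b)$. For $x\le b$, the barrier at $b$ attains this bound by (1.1). This is the argument of Avram et al. (2007). We denote the ruin time under this barrier by $\tau_\infty$.

**The restricted scheme.** Let $V_u$ be the value function when dividends are paid at a rate of at most $u\in(0,\inf g)$. We use Lemma 2.1 and Theorem 2.2 of Feng et al. (2015). They show that $V_u$ is increasing, Lipschitz, continuously differentiable and at most $u/\delta$, and that
$$gV_u'+u(1-V_u')^+=(\lambda+\delta)V_u-\lambda f*V_u .\tag{1.2}$$
They also show that it is optimal to pay at rate $u$ on $\{V_u'\le1\}$ and nothing elsewhere. We denote the resulting ruin time by $\tau_u$ and set
$$d_u=\min\{y\ge0:V_u'(y)\le1\},\qquad d_\infty=b .$$
Finally, $\tau_0$ is the ruin time without dividends.

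## 2 Comparison at a Fixed Force of Interest

### 2.1 An Invariant of the Two Schemes

**Lemma 2.1.** *We have $d_u=\min\{y:V_u(0)\psi'(y)\le1\}$. Consequently $d_u$ is nondecreasing in $u$, and $d_u\le b$.*

*Proof.* The left side of (1.2) is strictly increasing in $V_u'$ and equals $g$ when $V_u'=1$. So $V_u'\le1$ exactly where the right side is at most $g$. On $[0,d_u]$ we have $V_u=V_u(0)\psi$, and the right side equals $V_u(0)g\psi'$. This gives the formula. The rest follows because $V_u(0)$ is nondecreasing in $u$ and at most $1/\psi'(b)$. ∎

Under the optimal policy for a finite or infinite $u$, define
$$\Lambda_u(x)=\mathrm E_xe^{-A_{\tau_u}}=\lambda\mathrm E_x\int_0^{\tau_u}e^{-A_t}\bar Q(X_t)\,dt,\qquad \Theta_u(x)=\lambda\mathrm E_x\int_0^{\tau_u}e^{-A_t}f(X_t)\,dt .$$
Thus $\Theta_u$ is the discounted density at zero of the deficit at ruin.

**Proposition 2.2.** *For finite $u$, we have $V_u'=V_u(0)\Theta_u$ on $[0,\infty)$. If $d_u>0$, then*
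$$\Theta_u(x)=\Theta_\infty(x)=\psi'(x),\qquad 0\le x\le d_u.\tag{2.1}$$

*Proof.* The right side of (1.2) is $C^1$ and $\inf g>u$, so $v=V_u'$ is locally Lipschitz. Also $v'=0$ almost everywhere on $\{v=1\}$. Differentiating (1.2) therefore gives
$$(\mathcal A-\kappa)v-uI_{\{v\le1\}}v'=-\lambda V_u(0)f\quad\text{a.e.}$$
Apply (1.1) and let $t\to\infty$. Since $v$ is bounded and $\inf\kappa>0$, we get $v=V_u(0)\Theta_u$.

If $d_u>0$, then $v=V_u(0)\psi'$ on $[0,d_u]$. Moreover $b>0$, so $\psi''(b)=0$. Differentiating the equation for $\psi$ gives
$$(\mathcal A-\kappa)\psi'=-\lambda f .\tag{2.2}$$
Formula (1.1) for the barrier now yields $\Theta_\infty=\psi'$ on $[0,b]$. ∎

### 2.2 Exponential Claims

Let $f(y)=\alpha e^{-\alpha y}$. Assume that $g\in C^2$ satisfies the condition of Feng et al. (2015),
$$\sup_{y\ge0}\{g''(y)+\alpha g'(y)\}<\alpha\delta .\tag{2.3}$$
Their Theorem 2.5, with its proof and that of their Theorem 3.7(ii), shows that $V_u$ is then strictly concave whenever $b>0$. In that case the restricted policy pays exactly on $[d_u,\infty)$.

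**Theorem 2.3.** *Assume exponential claims and (2.3). Let $u_1<u_2$ be two ceilings, where $u_2=\infty$ is allowed. Suppose $d_{u_1}>0$ and $0\le x\le d_{u_1}$. Put $Z_i=\exp(-A_{\tau_{u_i}})$. Then*
$$\mathrm E_xZ_1=\mathrm E_xZ_2=\psi'(x)/\alpha,\qquad \mathrm E_x\varphi(Z_1)\ge\mathrm E_x\varphi(Z_2)$$
*for every continuous convex $\varphi$ on $[0,1]$. The inequality is strict if $\varphi$ is strictly convex.*

*Proof.* Here $\Theta_u=\alpha\Lambda_u$, so (2.1) and Lemma 2.1 give the means.

*Step 1: reduction to one excursion.* Put $d=d_{u_1}$, and let $\sigma$ be the first time the surplus is below $d$. For $p>0$, let $\eta_i(p)=\mathrm E_de^{-pA_\sigma}$ under policy $i$.

Neither policy pays below $d$. Let $a_0(p)$ be the corresponding transform for reaching $d$ from $x$ before ruin, and $c_0(p)$ that for ruin before reaching $d$. Let $a_1(p)$ and $c_1(p)$ be the same transforms from the random starting point $d-Y_1$. The undershoot at $\sigma$ is exponential and independent of the past, so
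$$\mathrm E_xZ_i^p=c_0+\frac{a_0c_1\eta_i}{1-a_1\eta_i}.$$
Hence
$$\mathrm E_xZ_1^p-\mathrm E_xZ_2^p=\frac{a_0c_1}{(1-a_1\eta_1)(1-a_1\eta_2)}\,(\eta_1-\eta_2).\tag{2.4}$$
The fraction is positive and CM in $p$. In particular, $\eta_1(1)=\eta_2(1)$.

*Step 2: the order.* Add a barrier at a large level $z$, and let $r_i$ be the reciprocal of the velocity on $[d,z]$. For finite $u_i$,
$$r_i=1/(g-u_iI_{[d_{u_i},\infty)}).$$
If $u_2=\infty$, take $r_2=1/g$ on $[d,b)$ and $r_2=z$ on $[b,z]$. For large $z$ we have $r_1\ge r_2$ below $d_{u_2}$ and $r_1\le r_2$ above it.

The corresponding transforms $\eta_i^z(p)$ converge to $\eta_i(p)$ as $z\to\infty$. For finite $u_i$, this holds because the time needed to reach $z$ tends to infinity. For $u_2=\infty$, start at $b$. The first claim takes the surplus below $b$ with probability tending to one, so the transform at $b$ tends to $\lambda/(\lambda+p\kappa(b))$. Continuous dependence in the differential equation (A.1) on $[d,b]$ then gives the convergence at $d$.

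Lemma A.2 provides CM functions $G_z$ with
$$|\eta_1^z(p)-\eta_2^z(p)-p(p-1)G_z(p)|\le p\,|\eta_1^z(1)-\eta_2^z(1)|\to0,\qquad p>1 .$$
Thus $(\eta_1-\eta_2)/(p(p-1))$ is CM on $(1,\infty)$. By (2.4), so is
$$\frac{\mathrm E_xZ_1^p-\mathrm E_xZ_2^p}{p(p-1)}=\int_0^\infty e^{-(p-1)T}\big\{\mathrm E_x(Z_1-e^{-T})^+-\mathrm E_x(Z_2-e^{-T})^+\big\}\,dT .$$
The expression in braces is bounded and continuous. Bernstein's theorem and uniqueness of Laplace transforms show that it is nonnegative. Together with the equal means, this is the convex order.

*Step 3: strictness.* Let $u_2$ be finite. Then $r_1(d)\ne r_2(d)$, and Lemma A.1(iii) gives $\eta_1(p)\ne\eta_2(p)$ for large $p$. By (2.4), $Z_1$ and $Z_2$ have different laws. By Strassen (1965), they can be coupled so that $\mathrm E[Z_1\mid Z_2]=Z_2$. Jensen's inequality is then strict for strictly convex $\varphi$. If $u_2=\infty$, insert a finite ceiling between $u_1$ and $u_2$. ∎

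**Remark 2.4.** Let $g(y)=c+\rho y$ with $0\le\rho<\delta$, so that $A_t=(\delta-\rho)t$. Apply the theorem to power functions. For every $q>0$,
$$\mathrm E_xe^{-q\tau_{u_1}}-\mathrm E_xe^{-q\tau_{u_2}}\quad\text{has the sign of}\quad q-(\delta-\rho).$$
A guarantor who pays one unit at ruin thus gains from the tighter ceiling exactly when its own discount rate is below $\delta-\rho$.

### 2.3 Log-Convex Claim Densities

Let $g(y)=c+\rho y$ with $0\le\rho<\delta$, so that $\kappa=\delta-\rho$ is constant. Let $w$ solve $\mathcal Aw=\kappa w$ with $w(0)=1$. As for $\psi$, we have $w'>0$.

For $z>0$, let $\ell_z$ be the solution on $[0,\infty)$ of
$$(\mathcal A-\kappa)\ell_z=-\lambda\bar Q,\qquad \ell_z'(z)=0 .$$
It exists uniquely because solutions of this equation differ by multiples of $w$. By (1.1), $\ell_z(y)=\mathrm E_ye^{-\kappa\tau}$ under the barrier at $z$, for $y\le z$. When $b>0$, define
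$$\xi=\ell_b'/w',\qquad \chi=\psi''/w' .\tag{2.5}$$
Both functions vanish at $b$.

**Theorem 2.5.** *Let $g$ be affine as above. Let $f\in C^1[0,\infty)$ be positive, with $f'/f$ strictly increasing. If $d_u>0$, then*
$$\mathrm E_xe^{-(\delta-\rho)\tau_u}<\mathrm E_xe^{-(\delta-\rho)\tau_\infty},\qquad 0\le x\le d_u .$$

*Proof.* By Lemma A.3, $\xi$ is strictly increasing and $\chi$ is a strictly concave function of $\xi$. So there is a number $\vartheta$ with $\chi\le\vartheta\xi$, with equality only at $b$. Since $\psi'\to\infty$, we have $\chi>0$ somewhere to the right of $b$. Hence $\vartheta>0$.

The function $F=\psi'-\vartheta\ell_b$ has $F'<0$ except at $b$. By (2.2),
$$(\mathcal A-\kappa)F=-\lambda f+\vartheta\lambda\bar Q .$$
Apply (1.1) to the restricted policy, use $F\le F(0)$, and let $t\to\infty$. This gives
$$\Theta_u(x)-\vartheta\Lambda_u(x)\ge F(x)+\mathrm E_x\int_0^{\tau_u}e^{-\kappa t}|F'(X_t)|\,dD_t>F(x).$$
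The last inequality holds because the policy pays with positive probability and spends no time at $b$. Since $F(x)=\Theta_\infty(x)-\vartheta\Lambda_\infty(x)$, identity (2.1) gives $\Lambda_u(x)<\Lambda_\infty(x)$. ∎

## 3 Comparison over Finite Horizons

Throughout this section,
$$g\equiv c,\qquad m=c-\lambda\mathrm EY_1>0,\qquad 0<u<m .$$
We fix $x\ge0$ and let $\delta\downarrow0$. Constants do not depend on $\delta$, and we write $d=d_u$.

Set $S_t=ct-\sum_{i\le N_t}Y_i$ and $\bar S_t=\sup_{s\le t}S_s$. The surplus without dividends is $X^0_t=x+S_t$, and its ruin probability is $\Psi(y)=\mathrm P_y(\tau_0<\infty)$. Let
$$\Upsilon(\theta)=\log\mathrm Ee^{\theta S_1}=c\theta+\lambda(\mathrm Ee^{-\theta Y_1}-1).$$
The positive root $\Phi$ of $\Upsilon=\delta$ satisfies $\Phi\sim\delta/m$. As in Gerber and Shiu (1998), put
$$k_\delta(y)=\frac\lambda c\int_0^\infty e^{-\Phi s}f(y+s)\,ds,\qquad \nu_\delta=\sum_{n\ge1}k_\delta^{*n},$$
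and define $k_0$ and $\nu_0$ by taking $\Phi=0$. Then $\nu_\delta\le\nu_0\le\lambda/m$. The Pollaczek–Khinchine formula says that $1-\Psi(0)=m/c$ and $-\Psi'=(m/c)\nu_0$; see Asmussen and Albrecher (2010).

The Laplace transforms of $\psi$ and $k_\delta$ satisfy
$$\hat\psi(\theta)=\frac c{\Upsilon(\theta)-\delta},\qquad 1-\hat k_\delta(\theta)=\frac{\Upsilon(\theta)-\delta}{c(\theta-\Phi)} .$$
Together with (2.2), these give
$$\psi'=\Phi\psi+\nu_\delta,\qquad c\nu_\delta'=(\lambda+\delta)\nu_\delta-\lambda f*\nu_\delta-\lambda f .\tag{3.1}$$

An insurer that starts from zero and always pays at rate $u$ survives with probability $(m-u)/(c-u)$. Hence $V_u(0)\ge1/(C\delta)$, and Lemma 2.1 gives
$$\nu_\delta(d)\le\psi'(d)\le C\delta .\tag{3.2}$$
Finally, (1.1) applied to $1-\Psi$ gives, for either optimal policy and $x\le b$,
$$\mathrm P_x(\tau\le t)=\Psi(x)+\frac mc\,\mathrm E_x\int_0^{t\wedge\tau}\nu_0(X_s)\,dD_s-\mathrm E_x[\Psi(X_t);t<\tau].\tag{3.3}$$
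This is a finite-horizon form of the dividends-penalty identity of Gerber et al. (2006).

### 3.1 Light-Tailed Claims

Assume that there are numbers $0<R<R'$ with
$$\lambda(\mathrm Ee^{RY_1}-1)=cR,\qquad f(y)\le Ce^{-R'y}.\tag{3.4}$$

**Theorem 3.1.** *Let $g\equiv c$, $0<u<m$ and $x\ge0$, and assume (3.4). For every $\epsilon\in(0,1)$ and all sufficiently small $\delta$, we have $x<d_u$ and*
$$\mathrm P_x(\tau_u\le t)\ge\mathrm P_x(\tau_\infty\le t)\quad\text{for all }t\le(1-\epsilon)/\delta,\tag{3.5}$$
$$\mathrm P_x(\tau_u\le t)<\mathrm P_x(\tau_\infty\le t)\quad\text{for all }t\ge(1+\epsilon)/\delta.\tag{3.6}$$
*Inequality (3.5) is strict for $t\ge C\log(1/\delta)$. Moreover, put $\pi_\delta=\delta(1-\Psi(x))/(mR)$. For each $s>0$, as $\delta\downarrow0$,*
$$\mathrm P_x(\tau_u\le s/\delta)-\Psi(x)\sim\pi_\delta,\qquad \mathrm P_x(\tau_\infty\le s/\delta)-\Psi(x)\sim s\,\pi_\delta .\tag{3.7}$$

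*Proof.* Put $L=R^{-1}\log(1/\delta)$. We use Lundberg's inequality $\Psi(y)\le e^{-Ry}$.

*Step 1: renewal estimates.* The function $e^{Ry}k_0(y)$ is a continuous, exponentially bounded probability density. By the key renewal theorem, $e^{Ry}\nu_0(y)$ has a finite positive limit. As $\nu_0$ is continuous and positive, it lies between two positive multiples of $e^{-Ry}$.

By (3.4), $0\le k_0-k_\delta\le C\delta e^{-R'y}$. Write $\mathbf 1$ for the unit mass at zero. Then
$$0\le\nu_0-\nu_\delta=(\mathbf 1+\nu_0)*(k_0-k_\delta)*(\mathbf 1+\nu_\delta)\le C\delta(1+y)e^{-Ry}.\tag{3.8}$$
Dominated convergence gives $(f*\nu_0)/\nu_0\to\mathrm Ee^{RY_1}$ as $y\to\infty$. Inserting these facts in (3.1), we obtain
$$|\nu_\delta'(y)|\le Ce^{-Ry},\qquad -\nu_\delta'(y)\sim R\nu_0(y)\quad\text{as }y\to\infty\text{ and }\delta y\to0 .\tag{3.9}$$

*Step 2: the two levels.* By (3.2) and (3.8), $\nu_0(d)\le C\delta$. Thus $b\ge d\ge L-C$, and in particular $x<d$ for small $\delta$.

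Since $\psi''(b)=0$, (3.1) gives
$$-\nu_\delta'(b)=\Phi^2\psi(b)+\Phi\nu_\delta(b)\ge\Phi^2 ,$$
so $b\le2L+C$. Next,
$$\psi(y)=e^{\Phi y}\Big(1+\int_0^ye^{-\Phi s}\nu_\delta(s)\,ds\Big).$$
Hence $\psi(b)\to c/m$ and $\psi(x)\to(c/m)(1-\Psi(x))$. Using (3.9), we conclude that
$$\frac mc\,\nu_0(b)\sim\frac{\delta^2}{m^2R},\qquad b=2L+O(1).\tag{3.10}$$

*Step 3: the restricted insurer.* Because $u<m$, there is $\theta_0\in(0,R)$ with $\gamma:=-\Upsilon(-\theta_0)-u\theta_0>0$. Started from $y$, the surplus is at least $y+S_t-ut$. Therefore
$$\mathrm E_y[e^{-\theta_0X_t};t<\tau_u]\le e^{-\theta_0y-\gamma t}.\tag{3.11}$$
Formula (1.1) for the bounded function $\nu_\delta$ gives
$$\Theta_u(y)=\nu_\delta(y)-\mathrm E_y\int_0^{\tau_u}e^{-\delta t}\nu_\delta'(X_t)\,dD_t .\tag{3.12}$$
With (2.1) and (3.1), this yields the exact relation
$$-\mathrm E_x\int_0^{\tau_u}e^{-\delta t}\nu_\delta'(X_t)\,dD_t=\Phi\psi(x).\tag{3.13}$$

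Let $t_0=(2/\gamma)\log(1/\delta)$. By (3.11), times after $t_0$ contribute $O(\delta^2)$ to the integrals in (3.3) and (3.13). For $t\ge t_0$, the last term of (3.3) is also $O(\delta^2)$.

Before $t_0$, dividends are paid only at levels in $[d,x+ct_0]$. There $-e^{-\delta t}\nu_\delta'=(1+o(1))R\nu_0$ uniformly, by (3.9). Comparing (3.3) with (3.13), we obtain
$$\mathrm P_x(\tau_u\le t)-\Psi(x)\sim\frac{m\Phi\psi(x)}{cR}\sim\pi_\delta\quad\text{uniformly in }t\ge t_0 .\tag{3.14}$$

*Step 4: the unrestricted insurer.* Until ruin,
$$D_t=(x+\bar S_t-b)^+,\qquad X_t=\min\{x+S_t,\ b-(\bar S_t-S_t)\}.$$
Take $t=s/\delta$. Time reversal gives $\mathrm P(\bar S_t-S_t>y)\le\Psi(y)\le e^{-Ry}$. It follows that
$$\mathrm E_x[\Psi(X_t);t<\tau_\infty]\le\mathrm Ee^{-\theta_0S_t}+\mathrm E\big[1\wedge e^{-R(b-\bar S_t+S_t)}\big]\le e^{-\gamma t}+(1+Rb)e^{-Rb}=o(\delta).$$

By (3.3) and (3.10), $\mathrm P_x(\tau_\infty\le t)\le\Psi(x)+O(\delta)$. Since $\tau_\infty\le\tau_0$, this implies $\mathrm P_x(\tau_\infty\le t,\ \tau_0=\infty)\to0$. The law of large numbers then gives
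$$D_{t\wedge\tau_\infty}/t\to mI_{\{\tau_0=\infty\}}\quad\text{in probability}.$$
The ratio is at most $c$, so its mean tends to $m(1-\Psi(x))$. Now (3.3) and (3.10) give the second relation in (3.7).

Combine this relation at $s=1\pm\epsilon$ with (3.14) and monotonicity in $t$. We obtain (3.6), and the strict form of (3.5) for $t\ge t_0$.

*Step 5: preparations for $t\le t_0$.* The capital above which the restricted insurer always pays can be bounded as follows. For $y\ge L-C$ we have $e^{-Ry}\le C\delta e^{-\theta_0(y-L)}$. Hence (3.11), (3.12) and Proposition 2.2 give
$$V_u'(y)\le(u/\delta)\Theta_u(y)\le Ce^{-\theta_0(y-L)},\qquad y\ge L .$$
So the restricted insurer pays throughout $[L+C_1,\infty)$, for some constant $C_1$.

Next, (3.3) for the barrier can be written as
$$\frac mc\,\nu_0(b)\,\mathrm E_xD_{t\wedge\tau_\infty}=\mathrm E_x[1-\Psi(X_t^0);t<\tau_0]-\mathrm E_x[1-\Psi(X_t);t<\tau_\infty].$$
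Since $X\le X^0$ and $1-\Psi\ge m/c$, it follows that
$$\mathrm P_x(\tau_\infty\le t<\tau_0)\le C\delta^2t\,\mathrm P(\bar S_t\ge b-x).\tag{3.15}$$

Finally, the function
$$\Upsilon(-R/2-\theta)-\Upsilon(-R/2+\theta)=-2c\theta+2\lambda\mathrm E[e^{RY_1/2}\sinh\theta Y_1]$$
is convex in $\theta\ge0$, with the value $+\infty$ allowed. It vanishes at $0$ and at $R/2$. Therefore
$$\Upsilon(-R-\theta)\ge\Upsilon(\theta),\qquad\theta\ge0 .\tag{3.16}$$

*Step 6: short horizons.* Suppose (3.5) fails along a sequence $\delta\to0$, at times $t\le t_0$. Both ruin times are at most $\tau_0$, so
$$\mathrm P_x(\tau_u\le t<\tau_0)<\mathrm P_x(\tau_\infty\le t<\tau_0).\tag{3.17}$$
By (3.15), $t\ge(b-x)/c$. Along a subsequence, therefore, $2L/t\to v\in(0,c]$. Put
$$J=\sup_{\theta\ge0}\{\theta-\Upsilon(\theta)/v\}\le\lambda/v .$$
Doob's inequality gives $\mathrm P(\bar S_t\ge b-x)\le e^{-\theta(b-x)+t\Upsilon(\theta)}$ for $\theta\ge0$. Thus (3.15) and (3.10) yield
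$$\mathrm P_x(\tau_\infty\le t<\tau_0)\le e^{-L(2J+2R-o(1))}.\tag{3.18}$$

We now construct a more likely route to ruin for the restricted insurer. Let $\mathcal I(y)=\sup_\theta\{\theta y-\Upsilon(\theta)\}$. This function is finite on $(-\infty,c]$ and continuous on $(-\infty,c)$. Put
$$v_1=\max\{v,m\},\qquad v_2=\max\{v,-\Upsilon'(-R)\}.$$
Then $\mathcal I(v_1)/v_1=J$. Also $\mathcal I(-v_2)/v_2\le R+J$. Indeed, the ratio equals $R$ if $v_2=-\Upsilon'(-R)$. Otherwise $v_2=v$, the supremum can be restricted to $\theta\le-R$, and (3.16) applies.

Choose $v_3$ slightly larger than $v_2$, and then a small $\iota\in(0,1\wedge v_1\wedge v_3)$, so that
$$\frac1{v_1-\iota}+\frac1{v_3-\iota}<\frac2v,\qquad \frac{\mathcal I(v_1)+\iota}{v_1-\iota}+\frac{\mathcal I(-v_3)+\iota}{v_3-\iota}<2J+\frac{3R}2 .\tag{3.19}$$
The lower bound in Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3) provides $h>0$ with
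$$\mathrm P(|S_h/h-y|<\iota)\ge e^{-h(\mathcal I(y)+\iota)}\qquad\text{for }y=v_1\text{ and }y=-v_3 .$$
Call a time block of length $h$ *rising* if it realizes the first event, and *falling* if it realizes the second. Put $H=(c+v_3+1)h$ and fix $C_2>C_1+H+cH/u$. Consider the event that $X^0$ does the following, in order:

* it has no claim during the first block;
* it has rising blocks until it ends a block above $L+C_2$;
* it has falling blocks until it ends a block at or below $H$;
* it is never ruined afterwards.

Every one of these blocks ends at or above $ch$. Since $X^0$ rises at speed at most $c$, it is nonnegative inside each block. So $\tau_0=\infty$ on this event.

There are at most $L/((v_1-\iota)h)+O(1)$ rising blocks and $L/((v_3-\iota)h)+O(1)$ falling blocks. The last requirement has conditional probability at least $m/c$. By (3.19), for small $\delta$ the blocks end before time $t$, and the event has probability at least $e^{-L(2J+3R/2)}$.

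On this event the restricted insurer is ruined by the end of the blocks. If it were not, it would have paid at most $H$ by then. Its surplus would then be at least $L+C_1$ whenever $X^0\ge L+C_1+H$. This lasts for a time of at least $(C_2-C_1-H)/c>H/u$, during which it pays at rate $u$, a contradiction.

Hence $\mathrm P_x(\tau_u\le t<\tau_0)\ge e^{-L(2J+3R/2)}$. This contradicts (3.17) and (3.18). ∎

**Remark 3.2.** By (3.14), the ultimate ruin probability under the ceiling is $\Psi(x)+\pi_\delta+o(\delta)$. To first order it is the same for all ceilings in $(0,m)$. The restricted insurer incurs the extra risk $\pi_\delta$ within a time of order $\log(1/\delta)$. The unrestricted insurer accumulates it linearly and needs time $1/\delta$ to catch up.

### 3.2 Power-Tailed Claims

**Theorem 3.3.** *Let $g\equiv c$, $0<u<m$ and $x\ge0$. Suppose $y^a\bar Q(y)$ has a finite positive limit for some $a>1$, and put*
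$$a^*=\frac{a^2+1}{a^2+a}<1 .$$
*There is a constant $K$ such that, for all sufficiently small $\delta$,*
$$\mathrm P_x(\tau_u\le t)<\mathrm P_x(\tau_\infty\le t)\qquad\text{for all }t\ge K\delta^{-a^*}.$$

*Proof.* We use two known estimates. First, $\Psi(y)\le Cy^{1-a}$ (Embrechts and Veraverbeke, 1982). Second, $\mathrm P(S_{2n}\le mn)=o(n^{1-p})$ for $1<p<a$ (Baum and Katz, 1965).

Restricting the integral that defines $k_\delta$ to $[0,1/\Phi]$ gives
$$\nu_\delta(d)\ge k_\delta(d)\ge\frac{\lambda}{ce}\{\bar Q(d)-\bar Q(1/\Phi)\}.$$
By (3.2), $\bar Q(d)\le C\delta$. So $d\ge\delta^{-1/a}/C$, which exceeds $x$ for small $\delta$.

Each upward passage of the restricted surplus through a level is the last one with probability at least $(m-u)/(c-u)$. During a passage, at most $u/(c-u)$ is paid per unit of height. Thus (3.3) gives
$$\mathrm P_x(\tau_u<\infty)\le\Psi(x)+\frac u{m-u}\Psi(d)\le\Psi(x)+C\delta^{(a-1)/a}.\tag{3.20}$$

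For $y\le b/2$, (3.1) and the minimality of $\psi'(b)$ give
$$\nu_0(y)\ge\Phi\{\psi(b)-\psi(y)\}\ge\Phi^2b/2 .$$
Integrating over $[b/4,b/2]$ yields $\Phi^2b^2\le C\Psi(b/4)$. Hence $b\le\bar b:=C\delta^{-2/(a+1)}$.

Let $n=\lfloor K\delta^{-a^*}/2\rfloor$. Since $a^*>2/(a+1)$, we have $\bar b=o(n)$. Consider three independent events:

* $\tau_0>n$ and $X_n^0\ge2\bar b$;
* exactly one claim with size in $(\bar b,2\bar b]$ occurs during $(n,2n]$;
* once the claims of that size in $(n,2n]$ are deleted, $S_s\ge S_n$ for all $s\ge n$.

The first has probability tending to $1-\Psi(x)$, and the third has probability at least $m/c$. The second has probability asymptotic to a positive multiple of $n\bar b^{-a}$, that is, of $K\delta^{(a-1)/a}$. Together they imply $\tau_\infty\le2n$ and $\tau_0=\infty$.

Moreover, since $a^*>1/a$,
$$\mathrm P_x(2n<\tau_0<\infty)\le\mathrm P(S_{2n}\le mn)+\Psi(mn)=o(\delta^{(a-1)/a}).$$
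Therefore
$$\mathrm P_x(\tau_\infty\le2n)\ge\Psi(x)+(K/C-o(1))\,\delta^{(a-1)/a},$$
with $C$ independent of $K$. For large $K$ this exceeds the bound in (3.20). ∎

## 4 Examples

### 4.1 Cramér–Lundberg Model

Let $g\equiv c$, with exponential claims and $\alpha\lambda c>(\lambda+\delta)^2$. Put $\eta_*=(\lambda+\delta)/(\alpha c)$. The criterion for $d_u>0$ in Section 4.1 of Feng et al. (2015) rearranges to
$$u>\frac{\delta}{\alpha\eta_*(1-\eta_*)} .$$
For all such ceilings, and without a ceiling, Theorem 2.3 gives $\mathrm E_0e^{-\delta\tau_u}=\eta_*$.

Their parameters are $\alpha=1$, $\delta=0.1$, $c=4$ and $\lambda=2$. The present value of a unit paid at ruin is then $0.525$ for every $u\in[0.402,4)$ and for $u=\infty$. Yet ruin is certain only when $u\ge2$.

### 4.2 Constant Interest

Their second example has $\rho=0.05$, $\delta=0.06$ and $u=1.5$, with $d_u\approx8.66$. By Remark 2.4, the neutral discount rate is $0.01$. For every $x\le d_u$, the ceiling strictly increases the present value of a unit paid at ruin, whether one discounts at $\rho$ or at $\delta$.

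### 4.3 Erlang(2) Claims

Let $g\equiv c$ and $f(y)=\alpha^2ye^{-\alpha y}$, and suppose $d_u>0$. Then
$$\hat\psi(\theta)=\frac{c(\alpha+\theta)^2}{(c\theta-\lambda-\delta)(\alpha+\theta)^2+\lambda\alpha^2}.$$
The denominator is positive at $-\alpha$ and negative at $0$, so it has three real roots $\theta_1<\theta_2<\theta_3$. Hence $\psi(y)=\sum_ic_ie^{\theta_iy}$, with coefficients of signs $+,-,+$. It follows that
$$\mathcal W:=\det(\psi^{(i+j)})_{i,j=0}^2=c_1c_2c_3\,e^{(\theta_1+\theta_2+\theta_3)y}\prod_{i<j}(\theta_i-\theta_j)^2<0 .$$

The function $\ell_b'+(1-\ell_b(0))\psi'$ is annihilated by $\mathcal A-\delta$ and equals $\delta/c$ at zero. It is therefore $(\delta/c)\psi$. In the notation (2.5), this gives
$$\xi'\chi''-\xi''\chi'=-\frac{\delta\,\mathcal W}{c\,(\psi')^3}>0 .$$
By Lemma A.3(i), $\chi$ is a strictly convex function of $\xi$. So $\chi\ge\vartheta\xi$ for some $\vartheta$, with equality only at $b$. Here $\vartheta>0$, because $\chi<0$ somewhere to the left of $b$.

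The proof of Theorem 2.5 now applies with its inequalities reversed, and
$$\mathrm E_xe^{-\delta\tau_u}>\mathrm E_xe^{-\delta\tau_\infty},\qquad 0\le x\le d_u .$$

## 5 Conclusions and Remarks

A ceiling below the net profit rate does prevent certain ruin, but this says little about solvency over a given period. With a constant premium, light-tailed claims and a small force of interest, the ceiling gives no protection until about time $1/\delta$. With power tails it protects much earlier.

Three questions remain open. We have not compared the schemes for an initial surplus above $d_u$. Section 3 is asymptotic and assumes a constant premium, and we do not know whether the two distribution functions cross only once at a fixed $\delta$. We have also not shown that the exponent in Theorem 3.3 is sharp.

## Appendix

The class of CM functions is closed under sums, products, exponentiation, positive mixtures and finite pointwise limits. If $\varphi$ is CM on $(0,\infty)$, so is
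$$\frac{\varphi(1)-\varphi(p)}{p-1}=-\int_0^1\varphi'(1-s+sp)\,ds .$$

In the first two lemmas, claims are exponential and (2.3) holds, so that $\beta:=\kappa'+\alpha\kappa>0$. Let $r$ be measurable on $[d,z]$ and bounded away from $0$ and $\infty$. For $p>0$, consider
$$\eta'=r\{(\lambda+p\kappa)\eta-\lambda\}+\alpha\eta(1-\eta),\qquad \eta(z)=\frac\lambda{\lambda+p\kappa(z)} .\tag{A.1}$$
The substitution in the next proof is suggested by the duality between risk and storage processes (Asmussen and Schock Petersen, 1988).

**Lemma A.1.**

*(i) Equation (A.1) has the unique solution $\eta=\lambda/(\lambda+p(\kappa+\omega))$, where $\omega(y;p)$ is CM in $p$, is positive for $y<z$, and satisfies*
$$\omega'=-\alpha\omega-\beta+r\omega\{\lambda+p(\kappa+\omega)\}.\tag{A.2}$$

*(ii) Let the surplus have velocity $1/r$ between claims and a barrier at $z$. Let $\sigma_y$ be its first time below $y$. Then $\eta(y;p)=\mathrm E_ye^{-pA_{\sigma_y}}$. In particular, $\eta$ is CM in $p$.*

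*(iii) Fix $r$ on $[d,d+2]$, right-continuous at $d$. Then $p\,\omega(d;p)\to\beta(d)/(\kappa(d)r(d))$ as $p\to\infty$, uniformly in $z\ge d+2$.*

*Proof.* (i) Put $\hat\alpha=\beta/\kappa$ and consider
$$\zeta(y)=\int_y^z\exp\Big(-\int_y^s\{\hat\alpha+r(\lambda+p\kappa)\}\Big)\,(\hat\alpha+\lambda r\zeta^2)(s)\,ds .\tag{A.3}$$
The Picard iterates started from zero are increasing and CM in $p$. They are bounded by $1-\exp(-\int_y^z(\hat\alpha+\lambda r))<1$. Their limit solves (A.3), so
$$\zeta'=-\hat\alpha(1-\zeta)+r\zeta\{p\kappa+\lambda(1-\zeta)\}.$$
The function $\omega=\kappa\zeta/(1-\zeta)=\kappa\sum_{n\ge1}\zeta^n$ is CM in $p$, and differentiation gives (A.2). The stated $\eta$ then satisfies
$$\eta'=\alpha\eta(1-\eta)-pr\omega\eta ,\tag{A.4}$$
which is (A.1). Uniqueness holds because (A.1) is locally Lipschitz in $\eta$.

(ii) For $s\in[y,z]$, put $M(s)=\exp(-\alpha\int_y^s(1-\eta))$ and $\ell=\eta M$. Let $\ell=1$ below $y$. Then $M'=\alpha(\ell-M)$ and $M(y)=1$, so $M(s)=\mathrm E\ell(s-Y_1)$. By (A.1),
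$$\ell'=r\{(\lambda+p\kappa)\ell-\lambda M\},$$
and the expression in braces vanishes at $z$. Hence $e^{-pA_t}\ell(X_t)$, stopped at $\sigma_y$, is a bounded martingale. The claim follows.

(iii) Split (A.3) at $d+2$ and use $\zeta\le1$. This gives $\zeta=O(1/p)$ on $[d,d+1]$, uniformly in $z$. Splitting at $d+1$ then gives $p\zeta(d)\to\hat\alpha(d)/(\kappa(d)r(d))$. ∎

**Lemma A.2.** *Let $r_1,r_2$ be as above, with $r_1\ge r_2$ to the left of some point and $r_1\le r_2$ to its right. Let $\eta_1,\eta_2$ be the corresponding solutions of (A.1), and put $\Delta(p)=\eta_1(d;p)-\eta_2(d;p)$. There is a CM function $G$ with*
$$|\Delta(p)-p(p-1)G(p)|\le p\,|\Delta(1)|,\qquad p\ge1 .$$

*Proof.* Put $n_1=(r_1-r_2)^+$ and $n_2=(r_2-r_1)^+$. For $(s_1,s_2)\in[0,1]^2$, let
$$r=r_1\wedge r_2+s_1n_1+s_2n_2 .$$
The corners $(1,0)$ and $(0,1)$ give $r_1$ and $r_2$. The solution of (A.1) is $C^1$ in $(s_1,s_2)$, and linearization gives
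$$\frac{\partial\eta(d;p)}{\partial s_j}=pN_j(p),\qquad N_j(p)=\int_d^z\mathcal K(y;p)\,n_j(y)\,dy,\tag{A.5}$$
where
$$\mathcal K=\mathcal E\eta\omega,\qquad \mathcal E(y;p)=\exp\Big(-\int_d^y\{r(\lambda+p\kappa)+\alpha(1-2\eta)\}\Big).$$
By Lemma A.1, $\mathcal E$ and $\mathcal K$ are CM in $p$. By (A.2) and (A.4), the terms containing $r$ cancel in the logarithmic derivative:
$$\partial_y\log\mathcal K=-\alpha(1-\eta)-\beta/\omega .$$
For $y<z$, put $\phi_y(p)=\mathcal K(y;p)/\mathcal K(y;1)$. Suppressing $y$, we get
$$-\partial_y\phi_y(p)=\frac{\mathcal E(p)\eta(p)}{\mathcal K(1)}\Big\{\alpha\,\omega(p)\,[\eta(1)-\eta(p)]+\frac\beta{\omega(1)}\,[\omega(1)-\omega(p)]\Big\}.$$
This is $p-1$ times a CM function. Hence $(\phi_y-\phi_{y'})/(p-1)$ is CM whenever $y<y'<z$.

Suppose first that neither $n_j$ vanishes almost everywhere. Starting from $(1,0)$, follow a solution of
$$\dot s_1=-N_2(1),\qquad \dot s_2=N_1(1).$$
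One exists by Peano's theorem. Both speeds are bounded away from zero, so the curve reaches $s_1=0$ or $s_2=1$ in finite time. Along it,
$$-\dot\eta(d;p)=p\iint\mathcal K(y;1)\mathcal K(y';1)\{\phi_y(p)-\phi_{y'}(p)\}\,n_1(y)n_2(y')\,dy\,dy' .$$
Only pairs with $y<y'$ contribute. So the solution $\eta^*$ at the end of the curve satisfies
$$\eta_1(d;p)-\eta^*(d;p)=p(p-1)G(p)$$
with $G$ CM.

From the end of the curve, $(0,1)$ is reached by changing a single coordinate. Since $0\le N_j(p)\le N_j(1)$ for $p\ge1$, (A.5) gives
$$|\eta^*(d;p)-\eta_2(d;p)|\le p\,|\eta^*(d;1)-\eta_2(d;1)|=p\,|\Delta(1)| .$$
If one $n_j$ vanishes almost everywhere, this last argument applies directly with $G=0$. ∎

The final lemma uses the setting and notation of Section 2.3, with $b>0$. Log-convex kernels were used in the dividend problem by Kyprianou et al. (2010) and Loeffen and Renaud (2010), to obtain convexity properties of scale functions.

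**Lemma A.3.** *(i) If $f>0$ on $(0,\infty)$, then $\xi'>0$ on $(0,\infty)$. (ii) Under the assumptions of Theorem 2.5, $\chi$ is a strictly concave function of $\xi$.*

*Proof.* Put $\mathcal B=\mathcal A-\kappa+\rho$. Differentiation shows that
$$(\mathcal A-\kappa)F=-j\quad\text{implies}\quad\mathcal BF'=-j'-\lambda F(0)f .\tag{A.6}$$

(i) Fix $z>0$ and note that $\ell_z=\ell_b-\xi(z)w$. Under the barrier at $z$, paths driven by the same claims stay ordered. So $\ell_z$ is nonincreasing on $[0,z]$. Also $\ell_z(0)<1$. Hence
$$P:=\frac{-\ell_z'}{\lambda(1-\ell_z(0))}=\frac{w'\,(\xi(z)-\xi)}{\lambda(1-\ell_z(0))}$$
is nonnegative on $[0,z]$ and vanishes at $z$. By (A.6), $\mathcal BP=-f$. Therefore
$$g(z)P'(z)=-f(z)-\lambda(f*P)(z)<0,$$
which means that $\xi'(z)>0$. As $z$ is arbitrary, we also get $P>0$ on $[0,z)$.

(ii) Let $U=\psi''-\chi(z)w'$. Then $U\in C^1$ and $U(z)=0$. By (2.2) and (A.6), $\mathcal BU=-f\mu$, where $\mu=\lambda f'/f+\text{const}$ is strictly increasing.

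The ratio $T=U/P$ is bounded on $[0,z)$, because $P'(z)<0$. Substituting $U=TP$ gives
$$\frac{gP}f\,T'(y)=T(0)-\mu(y)+\int_0^y\Gamma(y,t)\,T'(t)\,dt,\qquad \Gamma(y,t)=1+\lambda\int_0^t\frac{f(y-s)}{f(y)}P(s)\,ds .$$
The kernel $\Gamma$ is positive. It is nonincreasing in $y$ because $f$ is log-convex.

Suppose $T'\le0$ somewhere in $[0,z)$, and let $y_0$ be the first such point. Comparing the last equation at $y>y_0$ with the equation at $y_0$, we find
$$\frac{gP}f\,T'(y)\le\mu(y_0)-\mu(y)+\int_{y_0}^y\Gamma(y,t)\,T'(t)\,dt .$$
Gronwall's inequality for $(T')^+$ gives $T'\le0$ on $[y_0,z)$. The left side is therefore at most $\mu(y_0)-\mu(y)$. Since $P(y)=O(z-y)$, we get $T'(y)\le-1/(C(z-y))$ near $z$. This contradicts the boundedness of $T$.

Thus $T$ is strictly increasing. But $T(y)$ is a negative multiple of the chord slope
$$\frac{\chi(z)-\chi(y)}{\xi(z)-\xi(y)} .$$
These slopes are therefore strictly decreasing in $y<z$ for every $z$, which is strict concavity. ∎
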